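# A short proof of the wait-and-judge theorem for convex scenario programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex scenario programs in $d$ variables that, at every sample size, have a unique solution after tie-breaking and are almost surely non-degenerate. The wait-and-judge theorem of Campi and Garatti bounds the probability that the violation of the solution exceeds a level determined by the observed number of support constraints. The bound is the value of a variational problem over $\mathsf C^d[0,1]$, and it was originally obtained by truncating and dualizing a generalized moment problem. We prove the theorem, with the same assumptions and the same bound, from an identity that extends the fundamental theorem of calculus. The identity holds for monomials because probabilities add up to one, and for all of $\mathsf C^d[0,1]$ by continuity. The theorem then follows from a single termwise comparison.

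**Keywords** Scenario approach · Support constraints · Probabilistic constraints · Sample-based optimization

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be a convex set, and let $\mathcal X_\delta\subseteq\mathbb R^d$ be convex sets indexed by the outcome $\delta$ of a probability space $(\Delta,\mathcal F,\mathbb P)$. Independent draws $\delta^{(1)},\delta^{(2)},\ldots$ from $\mathbb P$, called scenarios, define for $m=0,1,\ldots$ the program

$$
\mathrm{SP}_m:\quad \min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to: } x\in\mathcal X_{\delta^{(i)}},\quad i=1,\ldots,m. \tag{1}
$$

Ties are resolved by minimizing fixed convex functions $f_1,f_2,\ldots$ in turn. Thus $x$ is *better* than $y$ if $f(x):=(c^Tx,f_1(x),f_2(x),\ldots)$ is lexicographically smaller than $f(y)$, and the solution $x_m^*$ is the best feasible point.

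**Definition 1** (*Violation*) For $x\in\mathcal X$, let $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. We write $T_m=1-V(x_m^*)$ for the probability that $x_m^*$ satisfies a fresh constraint.

**Definition 2** (*Support constraint*) A constraint of $\mathrm{SP}_m$ is *of support* if the program without it has a solution other than $x_m^*$. The number of such constraints is $s_m^*$.

### 1.1 The wait-and-judge bound and its proofs

Fix $N>d$ and levels $\epsilon(0),\ldots,\epsilon(d)\in[0,1]$. A user solves $\mathrm{SP}_N$, counts the support constraints, and declares that $V(x_N^*)\le\epsilon(s_N^*)$. Under the existence, uniqueness and non-degeneracy assumptions recalled in Sect. 3, Campi and Garatti [7, Theorem 1] proved that the declaration is wrong with probability at most

$$
\begin{aligned}
\gamma^*=\inf_{\xi\in\mathsf C^d[0,1]}\ &\xi(1)\\
\text{subject to: }\ &\frac{\xi^{(k)}(t)}{k!}\ge\binom Nk t^{N-k}\,\mathbf 1_{[0,1-\epsilon(k))}(t),\quad t\in[0,1],\ \ k=0,\ldots,d.
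\end{aligned}\tag{2}
$$

For constant $\epsilon(k)$ this gives their earlier tight bound [6].

The proof in [7, Sect. 5.1] expresses the probability of error through $d+1$ generalized distribution functions, and maximizes it subject to infinitely many moment conditions. This problem is truncated, each truncation is dualized, and the duals are rewritten as problems over polynomials. Finally, a perturbation into the interior of the feasible set of (2) shows that the dual values converge to $\gamma^*$. To our knowledge, this is the only route by which the theorem has been proved in full.

Elementary proofs are known for related statements. Berger [1] treats decisions whose compression size is bounded in advance. Paccagnan and Tirlea [11] give a short, duality-free proof of the compression bound of [8], which concerns one particular function $\epsilon(k)$. Calafiore [4, Sect. 4.3] allows general weights on the sample sizes. The arguments of [4,11] add up inequalities for samples of size at most $N$, with nonnegative weights. In terms of (2), this corresponds to polynomials $\xi$ with nonnegative coefficients, and Proposition 1 below shows that these do not suffice to reach $\gamma^*$.

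Calafiore also obtains the constant-level bound for an abstract class of non-degenerate rules [2], and the exact worst case for a class of possibly degenerate rules [3, Theorem 1]. At a constant level, the latter result has one more binomial term than (2). The results of [1–4,11] cover settings other than ours, and we do not claim to recover them.

### 1.2 The viewpoint of this paper

We show that, under the assumptions of [7], every $\xi\in\mathsf C^d[0,1]$ satisfies

$$
\sum_{k=0}^d\mathbb E\left[\mathbf 1_{\{s_k^*=k\}}\frac{\xi^{(k)}(T_k)}{k!}\right]=\xi(1). \tag{3}
$$

This identity accounts for the whole of problem (2). Its right-hand side is the cost, and its integrands are the left-hand sides of the constraints. Replacing these by the right-hand sides of the constraints gives exactly the probability of error.

The ingredients have precedents. Our counting formula (9) is that of [7, Eqs. (14)–(17)], and we prove it afresh. Counting of this kind appears in [6], and for finite sets of constraints in the work of Clarkson [9] and of Gärtner and Welzl [10]. The polynomial case of (3) is implicit in the weak duality computation of [7, Sect. 5.1.4], where polynomial approximation of the $d$-th derivative is also used.

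Our contribution is to isolate (3) and to pass to the limit in this equality, before any constraint is imposed. The approximating polynomials then need not be feasible for anything. The moment problem, its truncations, their duals, the convergence of their values and the interior-point argument all drop out, and nothing has to be added in their place.

### 1.3 Structure of the paper

Section 2 shows the argument on an example. The theorem and the identity are stated in Sect. 3, and some consequences in Sect. 4. Proofs are in Sect. 5. The complete proof of the theorem is Sect. 5.1, which relies only on the classical theorems of Helly and Weierstrass. Section 6 treats generic sets, and Sect. 7 comments on the assumptions.

## 2 A preview example

Minimize $x\in[a,1]$ subject to $x\ge\delta^{(i)}$, where $0\le a<1$ and $\delta$ is uniform on $[0,1]$. Here $T_m=x_m^*=\max\{a,\delta^{(1)},\ldots,\delta^{(m)}\}$. With probability $a^N$ we have $s_N^*=0$ and $T_N=a$. Otherwise $s_N^*=1$ almost surely, and $T_N$ has density $Nt^{N-1}$ on $(a,1]$. Hence, for $\xi$ feasible in (2),

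$$
\begin{aligned}
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}
&=a^N\mathbf 1_{[0,1-\epsilon(0))}(a)+\int_a^1Nt^{N-1}\mathbf 1_{[0,1-\epsilon(1))}(t)\,\mathrm dt\\
&\le\xi(a)+\int_a^1\xi'(t)\,\mathrm dt=\xi(1).
\end{aligned}
$$

The last equality is (3) for this problem. The general proof has the same form.

To see (3) with $d=2$, minimize $x_1+x_2$ over $x\ge0$ under random constraints $x_j\ge u$, with $j$ uniform on $\{1,2\}$ and $u$ independent and uniform on $[0,1]$. Then $T_0=0$ and $T_1=u^{(1)}/2$. With probability $1/2$ the first two constraints act on different coordinates, in which case $s_2^*=2$ and $T_2=(u^{(1)}+u^{(2)})/2$. The three terms of (3) are

$$
\xi(0),\qquad 2\left[\xi(\tfrac12)-\xi(0)\right],\qquad \xi(1)-2\xi(\tfrac12)+\xi(0),
$$

and they add up to $\xi(1)$. (This problem is from [7, Appendix 3]. The expression $F_2(v)=0.5v^2$ given there should be replaced by half the triangular distribution function on $[0,1]$. The slip does not affect the theorems of [7].)

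## 3 Main result

The assumptions are those of [7]. As in that paper, all quantities are taken to be measurable.

**Assumption 1** (*Existence and uniqueness*) For all $m\ge0$ and all values of the scenarios, $\mathrm{SP}_m$ has exactly one best feasible point.

**Assumption 2** (*Non-degeneracy*) For all $m\ge0$, almost surely, deleting from $\mathrm{SP}_m$ all the constraints that are not of support leaves the solution unchanged.

**Theorem 1** (Campi and Garatti [7, Theorem 1]) *Let $N>d$, and let $\epsilon:\{0,\ldots,d\}\to[0,1]$ be arbitrary. If Assumptions 1 and 2 hold, then*

$$
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\le\gamma^*,
$$

*with $\gamma^*$ as in (2).*

**Theorem 2** *If Assumptions 1 and 2 hold, then identity (3) holds for every $\xi\in\mathsf C^d[0,1]$.*

*Proof* Both theorems are proved in Sect. 5.1. □

## 4 Consequences of Theorem 1

The first statement evaluates (2) at a constant level. Part (a) is from [7, Sect. 5.2], and combined with Theorem 1 it gives the bound of [6] for non-degenerate problems. Part (b) shows what is lost if only nonnegative weights are allowed.

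**Proposition 1** *Let $N>d\ge1$ and $\epsilon(k)=\epsilon\in(0,1)$ for all $k$. Put $b_i=\binom Ni\epsilon^i(1-\epsilon)^{N-i}$.*

*(a) The value of (2) is $\gamma^*=b_0+\cdots+b_{d-1}$.*

*(b) Every feasible polynomial $\xi$ with nonnegative coefficients, of any degree, has $\xi(1)\ge\gamma^*+b_d$.*

For $d=1$, for instance, the restriction in (b) inflates the bound by a factor of at least $1+N\epsilon/(1-\epsilon)$. This is why we work with equalities, which can be combined with coefficients of either sign.

The second statement is the form of the theorem used in practice.

**Corollary 1** ([7, Theorem 2]) *Let $N>d$ and $\beta\in(0,1)$. For each $k=0,\ldots,d$, the equation*

$$
\frac{\beta}{N+1}\sum_{m=k}^N\binom mk t^{m-k}=\binom Nk t^{N-k} \tag{4}
$$

*has exactly one root $t(k)$ in $(0,1)$. If Assumptions 1 and 2 hold and $\epsilon(k)=1-t(k)$, then*

$$
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\le\beta. \tag{5}
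$$

*Proof* See Sect. 5.2 for the proposition and Sect. 5.3 for the corollary. □

## 5 Proofs of the results in Sects. 3 and 4

### 5.1 Proof of Theorems 1 and 2

#### 5.1.1 The support constraints

Fix $m$ and write $[m]=\{1,\ldots,m\}$. For $I\subseteq[m]$, let $x_I$ be the solution when only the constraints indexed by $I$ are imposed. Let $S$ be the index set of the support constraints of $\mathrm{SP}_m$. The best point of a set is also the best point of any subset that contains it. Therefore

$$
x_I\text{ satisfies all $m$ constraints}\quad\Longrightarrow\quad x_J=x_m^*\ \text{ whenever } I\subseteq J\subseteq[m]. \tag{6}
$$

It follows that, almost surely, for all $I\subseteq[m]$,

$$
x_I=x_m^*\quad\Longleftrightarrow\quad S\subseteq I. \tag{7}
$$

For "$\Rightarrow$", which holds for every sample, take $J=[m]\setminus\{i\}$ in (6) for each $i\notin I$. For "$\Leftarrow$", Assumption 2 gives $x_S=x_m^*$, so (6) applies to $S$.

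We next recall why

$$
s_m^*\le d, \tag{8}
$$

a fact due to [5]. The set $K$ of points of $\mathcal X$ better than $x_m^*$ is convex, because $f$ is componentwise convex and the lexicographically negative vectors form a convex cone. The sets $K,\mathcal X_{\delta^{(1)}},\ldots,\mathcal X_{\delta^{(m)}}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. This subfamily includes $K$, since all the other sets contain $x_m^*$. Hence $x_I=x_m^*$ for some $I$ with $|I|\le d$, and $S\subseteq I$.

Now let $0\le k\le m$. The equality $S=[k]$ says that $S$ is contained in $[k]$ but in none of the sets $[k]\setminus\{i\}$, $i\in[k]$. By (7), this is almost surely equivalent to

$$
x_k^*=x_m^*\quad\text{and}\quad s_k^*=k.
$$

By (6), $x_k^*=x_m^*$ holds exactly when $x_k^*$ satisfies the last $m-k$ constraints. Given the first $k$ scenarios, this has probability $T_k^{m-k}$ (with $0^0=1$), and it entails $T_m=T_k$. The $\binom mk$ possible support sets of size $k$ play symmetric roles. So, for every interval $A\subseteq[0,1]$,

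$$
\mathbb P^m\{s_m^*=k,\ T_m\in A\}=\mathbb E\left[\mathbf 1_{\{s_k^*=k\}}\binom mk T_k^{m-k}\,\mathbf 1_A(T_k)\right]. \tag{9}
$$

#### 5.1.2 The identity

Take first $\xi(t)=t^m$. Then $\xi^{(k)}(t)/k!$ equals $\binom mk t^{m-k}$ for $k\le m$ and vanishes for $k>m$. By (9) with $A=[0,1]$, the $k$-th term of (3) is $\mathbb P^m\{s_m^*=k\}$. By (8), these terms add up to $1=\xi(1)$. By linearity, (3) holds for all polynomials.

Let now $\xi\in\mathsf C^d[0,1]$. By Weierstrass' theorem, there are polynomials converging uniformly to $\xi^{(d)}$ on $[0,1]$. Integrating them $d$ times, with the initial values of $\xi$ at $0$, gives polynomials $p_n$ such that $p_n^{(k)}\to\xi^{(k)}$ uniformly for every $k\le d$. Write (3) for $p_n$ and let $n\to\infty$. This proves Theorem 2. □

#### 5.1.3 Conclusion

Let $\xi$ be feasible for (2). Use (8) and (9) with $m=N$ and $A=[0,1-\epsilon(k))$, then the constraints of (2), and then (3):

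$$
\begin{aligned}
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}
&=\sum_{k=0}^d\mathbb E\left[\mathbf 1_{\{s_k^*=k\}}\binom Nk T_k^{N-k}\,\mathbf 1_{[0,1-\epsilon(k))}(T_k)\right]\\
&\le\sum_{k=0}^d\mathbb E\left[\mathbf 1_{\{s_k^*=k\}}\frac{\xi^{(k)}(T_k)}{k!}\right]=\xi(1).
\end{aligned}
$$

Taking the infimum over $\xi$ proves Theorem 1. □

### 5.2 Proof of Proposition 1

Put $\tau=1-\epsilon$. Taylor's formula gives

$$
\xi(1)=\sum_{i=0}^{d-1}\frac{\xi^{(i)}(\tau)}{i!}\,\epsilon^i+\int_\tau^1\xi^{(d)}(t)\,\frac{(1-t)^{d-1}}{(d-1)!}\,\mathrm dt. \tag{10}
$$

Let $\xi$ be feasible. Letting $t\uparrow\tau$ in the constraints gives $\xi^{(i)}(\tau)\epsilon^i/i!\ge b_i$ for $i\le d$. The integral in (10) is nonnegative, so $\gamma^*\ge b_0+\cdots+b_{d-1}$.

For the reverse inequality, let $\xi_n$ be the $d$-fold integral from $0$ of the continuous function

$$
d!\binom Nd t^{N-d}\min\{1,e^{-n(t-\tau)}\}.
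$$

Then $\xi_n(t)=t^N$ on $[0,\tau]$, and $\xi_n^{(k)}\ge0$ on $[0,1]$ for $k\le d$. So $\xi_n$ is feasible. For $\xi_n$, the sum in (10) equals $b_0+\cdots+b_{d-1}$, and the integral tends to zero as $n\to\infty$. This proves (a).

If $\xi$ is a feasible polynomial with nonnegative coefficients, then $\xi^{(d)}$ is nondecreasing on $[0,1]$. The integral in (10) is then at least $\xi^{(d)}(\tau)\epsilon^d/d!\ge b_d$, which proves (b). □

### 5.3 Proof of Corollary 1

As in [4, Sect. 3.2], divide the left-hand side of (4) by the right-hand side. The ratio is a combination, with positive coefficients, of the powers $t^{m-N}$, $k\le m\le N$. Since $k<N$, it decreases strictly on $(0,1]$ from $+\infty$ to a value at most $\beta$. It therefore equals $1$ at exactly one point $t(k)\in(0,1)$, and exceeds $1$ to the left of that point.

The left-hand side of (4) is nonnegative on $[0,1]$ and equals $\xi^{(k)}(t)/k!$ for $\xi(t)=\frac{\beta}{N+1}\sum_{m=0}^Nt^m$. Hence this $\xi$ is feasible for (2), and $\gamma^*\le\xi(1)=\beta$. Theorem 1 gives (5). □

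## 6 Programs over generic sets

Convexity was used only for (8). The same proof therefore covers the second setting of [7], where $\mathcal X$ and the $\mathcal X_\delta$ are subsets of an arbitrary set, and the cost and tie-break functions are arbitrary real functions.

**Theorem 3** ([7, Theorem 3]) *In this setting, let $N\ge1$ and $\epsilon:\{0,\ldots,N\}\to[0,1]$, and let Assumptions 1 and 2 hold for $m\le N$. If $\xi$ is a polynomial of degree at most $N$ that satisfies the constraints of (2) for $k=0,\ldots,N$, then*

$$
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\le\xi(1).
$$

*Proof* For $m\le N$, formula (9) holds as before, and the trivial bound $s_m^*\le N$ replaces (8). The first paragraph of Sect. 5.1.2 gives (3), with $N$ in place of $d$, for polynomials of degree at most $N$. Section 5.1.3 then applies with the same replacement. □

Here no limit is needed. Evaluating the constraints at $t=0$ shows that every admissible $\xi$ has nonnegative coefficients, so in this setting our argument is close to those of [4,11].

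## 7 Final comments

Each hypothesis has one role in the proof. Optimality and uniqueness give (6), non-degeneracy gives (7), convexity gives (8), and the i.i.d. sampling gives (9).

Non-degeneracy cannot be dropped from Theorem 2: for convex programs satisfying Assumption 1, identity (3) is equivalent to Assumption 2. To see this, call $I\subseteq[m]$ a *basis* if it is minimal under inclusion among the sets with $x_I=x_m^*$. At least one basis always exists, and by (6) the set $S$ is the intersection of all bases. Again by (6), $[k]$ is a basis exactly when $s_k^*=k$ and $x_k^*$ satisfies the last $m-k$ constraints. This forces $k\le d$, since (8) does not use Assumption 2.

Thus, for $\xi(t)=t^m$, the left-hand side of (3) is the expected number of bases of $\mathrm{SP}_m$. If this expectation equals $1$, then almost surely there is a single basis. That basis is $S$, so $x_S=x_m^*$, which is Assumption 2.
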